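# Tight Iteration Bounds for Cell-Confined Methods in Nonconvex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of a possibly nonconvex function with $L$-Lipschitz gradient and a separable convex polyhedral term with at most $K$ kinks in each of $n$ coordinates. The proximal Newton method of Zhou and Dai, like orthant-based descent methods, is *confined*: each step stays in one affine cell of the polyhedral term, and all iterates stay in the initial sublevel set. We determine how many steps these two properties force. For initial gap $\Delta$ and $\chi=\sqrt{L\Delta}/\epsilon$ above an absolute constant, the shortest confined sequence to an $\epsilon$-stationary point has worst-case length $\Theta(\min\{K\chi,(K+1)^n\})$. For small $\epsilon$, the worst case is exactly $(K+1)^n$. The lower bound needs no restriction on information or computation. With $\lceil n/3\rceil$ in place of $n$, it holds when the smooth term is quadratic on the sublevel set. A single negative Hessian eigenvalue can delay active-set identification for $(K+1)^{\lceil n/3\rceil}-1$ steps, whereas convex problems admit sequences of at most $nK+1$ steps. We also obtain an exponential lower bound, from a suitable starting point, for SCAD and MCP regression with unit-norm columns and a Gram matrix arbitrarily close to the convexity threshold.

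## I. Introduction

This paper concerns the composite problem
$$
\min_{x\in\mathbb R^n}\ F(x):=q(x)+\sum_{i=1}^n h_i(x_i), \tag{1}
$$
in which $q$ has a Lipschitz gradient and every $h_i$ is convex and piecewise linear. The kinks of the $h_i$ divide $\mathbb R^n$ into boxes, which we call cells. For example, least squares with the SCAD [2] or MCP [3] penalty has the form (1) once the concave part of the penalty is moved into $q$. Its cells are the closed orthants.

Zhou and Dai [1] solve (1) by a proximal Newton method called SPIN. It selects a cell, approximately minimizes a quadratic model there, and performs a proximal line search within that cell. Under nondegeneracy conditions, they prove that the active manifold is reached after a finite number $K_{\rm id}$ of iterations. They give no bound on $K_{\rm id}$, although it is at most twelve in all of their SVM experiments.

We ask how far this guarantee can be improved by better working sets, matrices, subproblem solvers, or line searches. To cover all such changes, we retain only two features of the method: a step stays within a cell, and the objective never exceeds its initial value.

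### A. Related Works

Orthant-based methods for $\ell_1$ regularization project their trial points onto a selected orthant [4], [5]. With a descent line search, they have both features. Upper bounds on the identification time are known for proximal gradient on strongly convex problems [6]. The regularization path of the Lasso can have exponentially many segments [7], but a method for a fixed Lasso problem need not follow that path.

Oracle lower bounds for nonconvex optimization, such as those in [8], hide information from the algorithm. They do not apply to a method that knows the objective. A Newton-type method is in that position after one evaluation when $q$ is quadratic.

The closest results are geometric. Nesterov's Chebyshev–Rosenbrock functions, analyzed in [9], create a winding valley by chaining a folding map. Jarre [10] proved that piecewise linear descent paths on a quartic variant need at least $0.72\cdot1.618^n$ segments. We borrow the chaining idea and the counting of oscillations from this work. Disser and Mosis [11] and Bach, Disser, Huiberts, and Mosis [12] proved exponential bounds for the active-set method under every pivot rule. The example in [12] can be quadratic, with one nonlinear variable, on a specially constructed polytope. Those results concern updates of one constraint at a time. Here the polyhedral term is separable, and a step may even minimize $F$ globally over an entire cell. We also obtain matching upper and lower bounds in dimension, kink count, and accuracy.

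Our building block uses Minty's parametrization of monotone graphs [13] and Carlier's remainder in the Fenchel–Young inequality [14]. Its smooth version is related to the implicit Lagrangian of Mangasarian and Solodov [15].

### B. Our contribution

Suppose that each $h_i$ has at most $K$ kinks. Let $\chi=\sqrt{L\Delta}/\epsilon$, where $L$ is the Lipschitz constant of $\nabla q$ and $\Delta$ bounds the initial optimality gap.

- *The cost of confinement.* For $\chi\ge2^{15}$, the worst-case length of a shortest confined sequence to an $\epsilon$-stationary point is $\Theta(\min\{K\chi,(K+1)^n\})$, with absolute constants. At high accuracy it equals the maximum number of cells. The upper bound counts steps, not oracle calls.

- *Exact quadratic models do not remove this cost.* The lower bound holds, with exponent $\lceil n/3\rceil$, when $q$ is quadratic on the initial sublevel set and that set contains only one stationary point, which is nondegenerate. An example with at most one negative eigenvalue forces $K_{\rm id}\ge(K+1)^{\lceil n/3\rceil}-1$.

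- *A sharp threshold for SCAD and MCP.* Let $\rho<1$ be the maximal concavity of the penalty. If all Gram eigenvalues are at least $\rho$, some confined sequence reaches a minimizer in at most $n+1$ steps. For every fixed $\theta\in(0,\rho)$, there are instances with unit-norm columns and Gram spectrum in $[\rho-\theta,1+\theta]$ that require $2^{\Omega(n)}$ confined steps to halve the optimality gap.

### C. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[t]_+=\max\{t,0\}$, and $h(x)=\sum_i h_i(x_i)$. The convex conjugate of $f$ is $f^*$. The subdifferential of (1) is $\partial F=\nabla q+\partial h$, also when $h$ is extended-valued. Piecewise defined functions always have finitely many pieces.

## II. Preliminaries

An instance is a pair $(F,x_0)$. We use the problem class of [1], with its parameters made explicit.

**Assumption 1.** For some $L,\Delta>0$ and an integer $K\ge1$:

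1. $\nabla q$ is $L$-Lipschitz on $\mathbb R^n$.
2. Each $h_i:\mathbb R\to\mathbb R$ is convex and polyhedral, with at most $K$ kinks.
3. The set $\mathcal L_0=\{x:F(x)\le F(x_0)\}$ is compact, and $F(x_0)-\min F\le\Delta$.

We call an instance *quadratic* if $q$ equals a quadratic polynomial on an open convex set containing $\mathcal L_0$. Requiring this on all of $\mathbb R^n$ would force convexity, because $h$ grows at most linearly.

### A. Cells and confined sequences

A *cell* is a product of maximal closed intervals on which the respective $h_i$ are affine. There are at most $(K+1)^n$ cells. A sequence $x_0,\dots,x_N$ is *confined* if it lies in $\mathcal L_0$ and every two consecutive points share a cell. In particular, a coordinate cannot cross a kink without landing on it.

**Proposition 1.** Under Assumption 1, the following statements hold.

1. The iterates of SPIN are confined for all admissible matrices, thresholds, and inexact subproblem solutions.
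2. A polygonal path in $\mathcal L_0$ that starts at $x_0$ and has $M$ segments can be subdivided into a confined sequence of at most $(nK+1)M$ steps.
3. If $F$ is convex, some confined sequence reaches a minimizer in at most $nK+1$ steps.

*Proof.* The SPIN subproblem keeps $x_k$ and $x_k+p_k$ in one cell. By [1, Theorem 1], each coordinate of $x_{k+1}$ lies between the corresponding coordinates of these two points. The acceptance test gives $F(x_{k+1})\le F(x_k)$. This proves the first statement. A segment crosses at most $nK$ kink hyperplanes, which proves the second. For the third, subdivide the segment from $x_0$ to a minimizer. ∎

### B. Stationarity and identification

Let $r(x)=\operatorname{dist}(0,\partial F(x))$ be the stopping residual of SPIN. Define $N_\epsilon(F,x_0)$ as the least number of steps in a confined sequence whose last point satisfies $r(x)\le\epsilon$.

Replacing $F(x)$ by $\alpha F(x/\beta)$ transforms $(L,\Delta,\epsilon)$ into $(\alpha L/\beta^2,\alpha\Delta,\alpha\epsilon/\beta)$. Hence the supremum of $N_\epsilon$ under Assumption 1 depends only on $n$, $K$, and $\chi=\sqrt{L\Delta}/\epsilon$. We denote it by $\mathcal N(n,K,\chi)$.

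A stationary point $x^\star$ is *nondegenerate* if three conditions hold:

- $q$ is $C^2$ near $x^\star$;
- $-\partial_iq(x^\star)\in\operatorname{int}\partial h_i(x_i^\star)$ at every kink coordinate;
- the Hessian on the remaining coordinates is positive definite.

These imply the conditions on the problem in [1, Assumption 2].

The *active manifold* $\mathcal M^\star$ fixes the kink coordinates of $x^\star$ and keeps the others in their open affine intervals. Every point of $\mathcal M^\star$ shares a cell with $x^\star$. Thus, if reaching $x^\star\in\mathcal L_0$ requires $N$ confined steps, reaching $\mathcal M^\star$ requires at least $N-1$.

## III. Instance Construction

Section III-A represents a folding map using only a quadratic and a separable convex function. Section III-B chains these maps, with scales chosen so that the losses along the chain are summable. Section III-C converts the chain into instances satisfying Assumption 1.

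### A. A link from the Fenchel–Young gap

Let $T:\mathbb R\to\mathbb R$ be piecewise affine and $1$-Lipschitz. Both coordinates of the curve
$$
\Gamma=\{(z,y):z-y=T(z+y)\}
$$
are nondecreasing functions of $z+y\in\mathbb R$. Every such complete nondecreasing curve is the graph of $\partial f$ for a closed proper convex function $f$ [16, Theorem 24.3]. Define the *link*
$$
E(z,y;s,u)=f(z)+f^*(y)-zy+(z+y-s)^2+\tfrac12(z-y-u)^2. \tag{2}
$$
It is nonnegative. It vanishes exactly when $z+y=s$ and $z-y=u=T(s)$.

The terms in $zy$ cancel when (2) is expanded. Therefore
$$
\Psi(s,u):=\min_{z,y}E(z,y;s,u)=s^2+\tfrac12u^2-f_1(2s+u)-f_2(2s-u), \tag{3}
$$
where $f_1=(f+\frac32(\cdot)^2)^*$ and $f_2=(f^*+\frac32(\cdot)^2)^*$. These two functions are $C^1$ and piecewise quadratic, with second derivatives in $[0,\frac13]$. The minimizer in (3) is $(f_1'(2s+u),f_2'(2s-u))$, and $\nabla\Psi=(\partial_sE,\partial_uE)$ there.

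**Lemma 1.** The link satisfies
$$
|u-T(s)|^2\le7E(z,y;s,u). \tag{4}
$$
For every $(v_z,v_y)\in\partial_{(z,y)}E$,
$$
|\partial_sE|\le|\partial_uE|+\max\{|v_z|,|v_y|\}. \tag{5}
$$
If the right-hand side of (5) is zero, then $E=0$.

*Proof.* See Appendix A. ∎

Inequality (4) keeps low-value points near the graph of $T$. Inequality (5) will exclude unwanted stationary points.

### B. A chain of folds

For an integer $R\ge2$, let $T_R$ be continuous, with $T_R(0)=0$ and slopes $+1,-1,+1,\dots$ on the $R$ intervals
$$
(-\infty,1],\ [1,2],\ \dots,\ [R-1,\infty).
$$
Its curve $\Gamma$ is a staircase through the origin. Thus $f$ and $f^*$ are polyhedral, and their domains contain zero. Each has at most $\lceil R/2\rceil$ kinks, counting finite domain endpoints.

Fix $m\ge0$ and $R_1,\dots,R_m\in\{2,\dots,K+1\}$. Put $R_0=K+1$ and $P=R_1\cdots R_m$. We use one of two choices of scales:
$$
\text{slow: }\ \ell_j=(3/2)^j;\qquad
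\text{fast: }\ \ell_1=3/2,\quad \ell_{j+1}=2R_j\ell_j.
$$
Set $\eta_j=1/(8\ell_j)$ and $\kappa_j=1-2\eta_j$. In both cases $\sum_j2\eta_j\le\frac12$, and
$$
\kappa_j\ge\tfrac56,\qquad \kappa_1\cdots\kappa_m\ge\tfrac12. \tag{6}
$$
Let $E_j$ be the link of $T_{R_j}$, let $\delta=2^{-12}$, and define
$$
\Phi(x)=\delta(t_m-2)^2+\sum_{j=1}^m\ell_j^2\,E_j\big(z_j,y_j;\ R_jt_j,\ \eta_j+\kappa_jt_{j-1}\big). \tag{7}
$$
Norms and subgradients refer to the scaled coordinates
$$
x=\big(t_0,\ (\ell_jR_jt_j,\ \ell_jz_j,\ \ell_jy_j)_{j=1}^m\big)\in\mathbb R^{3m+1}.
$$
For each value of $t_m$, exactly one point makes all links vanish. Let $x_0$ and $x^\star$ be these points for $t_m=0$ and $t_m=2$. Then $\Phi(x_0)=4\delta$ and $\Phi(x^\star)=0$. Put $\mathcal V=\{\Phi\le8\delta\}$.

**Lemma 2.** The set $\mathcal V$ is compact, and $t_j^\star\notin[0,1]$ for every $j$. Consider a sequence in $\mathcal V$ that starts with $t_m\le0$ and ends with $t_m\ge1$. Suppose that no step moves any $t_j$ strictly across a value $i/R_j$ with $1\le i<R_j$. Then the sequence has at least $(K+1)P$ steps.

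*Proof.* See Appendix B. ∎

**Lemma 3.** The only stationary point of $\Phi$ is $x^\star$. With slow scales,
$$
\operatorname{dist}(0,\partial\Phi(x))\ge\frac{\delta\,|t_m-2|}{13P}. \tag{8}
$$

*Proof.* See Appendix C. ∎

The same product $P$ appears in both lemmas, with no loss depending on $m$. This is what makes the final bound tight.

### C. Two finite-valued instances

We enforce the step restriction of Lemma 2 by adding kinks. Let $\Phi_\tau=\Phi+g_\tau$, where
$$
g_\tau(x)=\tau\sum_{j=0}^m\sum_{i=1}^{R_j-1}\big[\operatorname{sign}(t_j^\star)\,(i/R_j-t_j)\big]_+ .
$$
The added term is nonnegative and vanishes near $x^\star$.

Minimizing $\Phi_\tau$ over all $z_j,y_j$ gives a function $F^{\rm red}$ of $m+1$ variables. Alternatively, we keep all $3m+1$ variables and replace the domain constraints by exact penalties. This gives the function $F^{\rm quad}$ defined in Appendix D.

**Proposition 2.** For all sufficiently small $\tau>0$, both instances, started at $x_0$, satisfy Assumption 1 with $(L,\Delta)=(2^7,2^{-9})$. Moreover:

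1. Every confined sequence ending with $t_m\ge1$ has at least $(K+1)P$ steps.
2. With slow scales, every $x\in\mathcal L_0$ with $r(x)\le2^{-16}/P$ has $t_m\ge1$.
3. The instance $F^{\rm quad}$ is quadratic. Its only stationary point in $\mathcal L_0$ is the nondegenerate global minimizer $x^\star$. With fast scales, its Hessian on $\mathcal L_0$ has at most one negative eigenvalue.

*Proof.* See Appendix D. ∎

## IV. Complexity Analysis

We first determine the worst case over the whole problem class.

**Theorem 1.** For all $n,K\ge1$ and $\chi\ge2^{15}$,
$$
\min\big\{(K+1)^n,\ 2^{-16}(K+1)\chi\big\}\ \le\ \mathcal N(n,K,\chi)\ \le\ \min\big\{(K+1)^n,\ 37(K+1)\chi\big\}.
$$
If $\chi\ge2^{15}(K+1)^{n-1}$, then $\mathcal N(n,K,\chi)=(K+1)^n$.

*Proof.* See Appendix E. ∎

One instance supplies the lower bound for all confined methods, including randomized methods and methods that know the solution. The upper bound in $\chi$ shortens a proximal gradient trajectory by using the decrease already obtained to pay for shortcuts.

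*Remark 1.* The sequence giving the upper bound $(K+1)^n$ has decreasing objective values. For $K=1$, the other upper bound also holds with nonincreasing values. In that case some point $o$ belongs to every cell. If the sequence contains $o$, move from $x_0$ to $o$ and then to a minimizer. Otherwise, push each intermediate point outward along its ray from $o$ until its value is $F(x_0)$. This preserves the cells containing it. For $K\ge2$, we prove the upper bound in $\chi$ only for sequences that stay in $\mathcal L_0$.

### A. Identification with a quadratic smooth term

The obstruction remains when the second-order model of $q$ is exact.

**Theorem 2.** Let $n,K\ge1$. Each statement below holds for some quadratic instance satisfying Assumption 1, whose only stationary point in $\mathcal L_0$ is a nondegenerate global minimizer.

1. For prescribed $L,\Delta,\epsilon$ with $\chi\ge2^{15}$,
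$$
N_\epsilon(F,x_0)\ge\min\big\{(K+1)^{\lceil n/3\rceil},\ 2^{-16}(K+1)\chi\big\}.
$$
2. The Hessian of $q$ on $\mathcal L_0$ has at most one negative eigenvalue, and every confined sequence needs at least $(K+1)^{\lceil n/3\rceil}-1$ steps to reach $\mathcal M^\star$.

*Proof.* See Appendix F. ∎

The order $\Theta(K\chi)$ is therefore attained by quadratic instances in dimension $O(1+\log\chi/\log(K+1))$. The second statement applies to $K_{\rm id}$ for every run of SPIN on that instance. By Proposition 1, its analogue without a negative eigenvalue is false for large $n$.

### B. SCAD and MCP regression

The preceding instances use kinks of very different strengths. The next result uses one standard penalty on all coordinates:
$$
F(x)=\tfrac12\|Ax-b\|^2+\sum_{i=1}^n\phi(|x_i|). \tag{9}
$$
Here $\phi(0)=0$ and $\mu>0$. For $t>0$,
$$
\begin{aligned}
\text{MCP:}&\quad \phi'(t)=[\mu-t/\gamma]_+, &&\gamma>1,\quad \rho:=1/\gamma;\\
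\text{SCAD:}&\quad \phi'(t)=\min\Big\{\mu,\frac{[a\mu-t]_+}{a-1}\Big\}, &&a>2,\quad \rho:=1/(a-1).
\end{aligned}
$$
As in [1], we take $h=\mu\|\cdot\|_1$. If $A^\top A\succeq\rho I$, then (9) is convex, and some confined sequence reaches a minimizer in at most $n+1$ steps.

**Theorem 3.** Fix either penalty, its parameters, and $\theta\in(0,\rho)$. There is $c>0$ such that, for every sufficiently large $n$, some $A\in\mathbb R^{n\times n}$, $b$, and $x_0$ have the following properties.

1. The columns of $A$ have unit norm, and $(\rho-\theta)I\preceq A^\top A\preceq(1+\theta)I$.
2. The only stationary point in $\mathcal L_0$ is a nondegenerate global minimizer.
3. Every confined sequence needs at least $2^{cn}$ steps to halve $F-\min F$, and at least $2^{cn}$ steps to reach $\mathcal M^\star$.

*Proof.* See Appendix G. ∎

*Remark 2.* A nonzero starting point is necessary, since the origin belongs to every orthant. By Proposition 1, the bound $2^{cn}/(n+1)$ also holds for every method whose steps are segments in $\mathcal L_0$, even if they cross orthants. This includes every method that decreases a convex majorizer that is tight at the current point, such as local linear approximation or proximal gradient with step size at most $1/L$.

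## V. Conclusion

For methods that take steps within cells and remain in the initial sublevel set, the unavoidable worst-case number of steps is $\Theta(\min\{K\chi,(K+1)^n\})$ when $\chi\ge2^{15}$. No change to SPIN that preserves these properties can give an identification bound polynomial in $n$ and $K$. This remains true for quadratic instances with one negative eigenvalue, and for SCAD and MCP regression with well-conditioned designs.

Two gaps remain. For quadratic instances, the high-accuracy exponent lies between $\lceil n/3\rceil$ and $n$. For $K\ge2$, we have not determined whether requiring monotone objective values increases the order in $\chi$.

## Appendix A: Proof of Lemma 1

Put $d_1=z+y-s$ and $d_2=z-y-u$. Choose $(\bar z,\bar y)\in\Gamma$ with $\bar z+\bar y=z+y$. As in [14], the subgradient inequalities at $\bar z$ and $\bar y$ give
$$
f(z)+f^*(y)-zy\ge-(z-\bar z)(y-\bar y)=(z-\bar z)^2.
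$$
Also $z-y-T(z+y)=2(z-\bar z)$. Since $T$ is $1$-Lipschitz, Cauchy–Schwarz yields
$$
|u-T(s)|\le2|z-\bar z|+|d_1|+|d_2|\le\sqrt{(4+1+2)E}.
$$

Next, $\partial_sE=-2d_1$ and $\partial_uE=-d_2$. For some $\xi\in\partial f(z)$ and $\zeta\in\partial f^*(y)$,
$$
v_z=\xi-y+2d_1+d_2,\qquad v_y=\zeta-z+2d_1-d_2.
$$
Since $y\in\partial f(\zeta)$, monotonicity gives $(\xi-y)(\zeta-z)\le0$. Hence $2d_1$ lies between $v_z-d_2$ and $v_y+d_2$, which proves (5). If $v_z=v_y=d_2=0$, then $d_1=0$ and $y=\xi\in\partial f(z)$. Thus $E=0$. ∎

## Appendix B: Proof of Lemma 2

On $\mathcal V$, inequality (4) gives
$$
|\eta_j+\kappa_jt_{j-1}-T_{R_j}(R_jt_j)|\le\sqrt{56\delta}/\ell_j<\eta_j. \tag{10}
$$
The first term of (7) bounds $t_m$. Then (10) bounds all $t_j$, and the squares in (2) bound all $z_j,y_j$. Since $\Phi$ is lower semicontinuous, $\mathcal V$ is compact.

Inequality (10) also gives
$$
T_{R_j}(R_jt_j)\le0\ \Rightarrow\ t_{j-1}<0,\qquad
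T_{R_j}(R_jt_j)\ge1\ \Rightarrow\ t_{j-1}>1. \tag{11}
$$
One of these cases applies whenever $t_j\notin[0,1]$. Starting from $t_m^\star=2$, we obtain $t_j^\star\notin[0,1]$ for all $j$.

Call an interval of indices a *$j$-sweep* if $t_j\le0$ at one end and $t_j\ge1$ at the other. We claim that a $j$-sweep has at least $R_0\cdots R_j$ steps.

After reversing time if necessary, assume $t_j\le0$ at the first index $k_0$. Let $k_{R_j}$ be the last index. For $1\le i<R_j$, let $k_i$ be the first index with $t_j\ge i/R_j$. The step restriction forces equality there. Therefore $k_0<k_1<\dots<k_{R_j}$, which proves the claim for $j=0$.

For $j\ge1$, the value $T_{R_j}(R_jt_j)$ at $k_i$ is at most zero for even $i$ and at least one for odd $i$. This includes both ends of the sweep. By (11), each of the $R_j$ intervals $[k_i,k_{i+1}]$ is a $(j-1)$-sweep. The claim follows by induction, and $j=m$ gives the lemma. ∎

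## Appendix C: Proof of Lemma 3

Let $v\in\partial\Phi(x)$ and $\nu=\|v\|$. Put $a_j=\ell_j^2\partial_sE_j$ and $b_j=\ell_j^2\partial_uE_j$. Also put $b_{m+1}=2\delta(t_m-2)$ and $\kappa_{m+1}=1$. The components of $v$ corresponding to the $t_j$ give
$$
\kappa_1|b_1|\le\nu,\qquad |R_ja_j+\kappa_{j+1}b_{j+1}|\le\ell_jR_j\nu\quad(1\le j\le m).
$$
The remaining components and (5) give $|a_j|\le|b_j|+\ell_j\nu$. Hence
$$
\kappa_{j+1}|b_{j+1}|\le R_j\big(|b_j|+2\ell_j\nu\big). \tag{12}
$$
If $\nu=0$, all $b_j$ vanish. Then $t_m=2$, and all links vanish by Lemma 1. Thus $x=x^\star$.

With slow scales, define $\beta_j=|b_j|\,\kappa_1\cdots\kappa_j/(R_1\cdots R_{j-1})$. Since every $R_i\ge2$, (12) gives
$$
\beta_1\le\nu,\qquad \beta_{j+1}\le\beta_j+3(3/4)^{j-1}\nu.
$$
Thus $\beta_{m+1}\le13\nu$. By (6), $\beta_{m+1}\ge\delta|t_m-2|/P$, which proves (8). ∎

## Appendix D: Proof of Proposition 2

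*Choice of $\tau$.* The term $g_\tau$ vanishes on an open neighborhood $U$ of $x^\star$ that does not depend on $\tau$. By Lemma 3 and closedness of the graph of $\partial\Phi$, the residual of $\Phi$ has a positive lower bound on the compact set $\mathcal V\setminus U$.

Take $\tau$ so small that the Lipschitz constant of $g_\tau$ is below both this bound and $\delta/(13P)-\delta/(16P)$, and that $g_\tau(x_0)\le4\delta$. Then:

- $\Phi_\tau(x_0)\le8\delta=2^{-9}$, so the initial sublevel set of $\Phi_\tau$ lies in $\mathcal V$.
- The only stationary point of $\Phi_\tau$ in $\mathcal V$ is $x^\star$.
- With slow scales, a residual of $\Phi_\tau$ at most $\delta/(16P)=2^{-16}/P$ implies $t_m\ge1$.

*Curvature.* Write $\Phi_\tau=Q+\bar h$, where $\bar h$ collects $g_\tau$ and the terms $f,f^*$. It is separable and polyhedral. It has at most $K$ kinks per coordinate, since $\lceil(K+1)/2\rceil\le K$.

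Denote the scaled coordinates by $W_j,Z_j,Y_j$. Up to affine terms, link $j$ contributes
$$
-Z_jY_j+(Z_j+Y_j-W_j)^2+\tfrac12(Z_j-Y_j-c_jW_{j-1})^2
$$
to $Q$, where $0<c_j\le2$ for both choices of scales. The Hessian form of this expression is bounded in absolute value by $13(Z_j^2+Y_j^2)+6W_j^2+6W_{j-1}^2$. Consequently, $\|\nabla^2Q\|\le13$.

*The reduced instance.* The smooth part of $F^{\rm red}$ is (7) with each link replaced by its function $\Psi$. Its polyhedral part is $g_\tau$. By (3), the Hessian form of $\Psi$ in direction $(s,u)$ lies between $-\frac23s^2$ and $2s^2+u^2$ almost everywhere. The smooth part therefore has a $7$-Lipschitz gradient.

Lifting a point to its minimizing $(z_j,y_j)$ preserves its value and every $t_j$. A subgradient $v$ lifts to $(v,0)\in\partial\Phi_\tau$. Assumption 1 and statements 1–2 now follow from Lemma 2 and the choice of $\tau$.

*The quadratic instance.* The domain $\mathcal C$ of $\bar h$ is a closed box containing zero, and it does not restrict any $t_j$. Let $\Pi$ be the projection onto $\mathcal C$. Choose $D$ with $\|x\|\le D-2$ on $\mathcal V$, and define
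$$
F^{\rm quad}(x)=\underbrace{Q(x)+52[\|x\|-D]_+^2}_{q(x)}+\underbrace{\bar h(\Pi x)+S\|x-\Pi x\|_1}_{h(x)}.
$$
Here $S$ exceeds $\|\nabla Q(0)\|+26D+1$ and the absolute values of all finite slopes of $\bar h$. Then $h$ is finite, convex, and separable, with the same kinks as $\bar h$. The gradient of $q$ is Lipschitz with constant $13+104<2^7$.

Let $d=\|x-\Pi x\|$. Both $d$ and $\|\Pi x\|$ are at most $\|x\|$, so
$$
Q(\Pi x)-Q(x)\le(\|\nabla Q(0)\|+13\|x\|)\,d.
$$
The term $13\|x\|d$ is at most $26Dd$ if $\|x\|\le2D$, and at most $52(\|x\|-D)^2$ otherwise. Hence
$$
F^{\rm quad}(x)\ge\Phi_\tau(\Pi x)+d\ge0.
$$
For $x\in\mathcal L_0$, it follows that $\Pi x\in\mathcal V$ and $\|x\|\le D-1$. Thus Assumption 1 holds and the instance is quadratic. Projection preserves every $t_j$, so Lemma 2 proves statement 1.

If $x\in\mathcal L_0\setminus\mathcal C$, some $h_i$ has derivative $\pm S$ at $x_i$, and therefore $r(x)\ge1$. If $x\in\mathcal L_0\cap\mathcal C$, then $\partial F^{\rm quad}(x)\subseteq\partial\Phi_\tau(x)$. This proves statement 2 and uniqueness of the stationary point in $\mathcal L_0$.

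*Nondegeneracy.* Since $t_j^\star\notin[0,1]$, no $t_j^\star$ is at a kink. Each $(z_j^\star,y_j^\star)$ lies in the relative interior of an outer ray of its staircase.

On a horizontal ray, $z_j^\star$ is not a kink of $f$, while $y_j^\star$ is a kink of $f^*$ with $z_j^\star\in\operatorname{int}\partial f^*(y_j^\star)$. The squares in (2) vanish, so this inclusion is strict complementarity. The vertical case is symmetric. Passing from $\bar h$ to $h$ truncates subdifferentials to $[-S,S]$, which preserves the property because $\|\nabla Q(x^\star)\|<S$.

On $\mathcal M^\star$ near $x^\star$, the objective is a quadratic with a strict minimum. Its reduced Hessian is therefore positive definite.

*Negative eigenvalues.* With $\sigma=z+y$ and $\omega=z-y$, the quadratic part of a link satisfies
$$
\big[(\sigma-s)^2-\tfrac14\sigma^2\big]+\big[\tfrac14\omega^2+\tfrac12(\omega-u)^2\big]\ge-\tfrac13s^2+\tfrac16u^2.
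$$
The homogeneous quadratic part of $Q$ is thus at least
$$
\sum_{j=1}^m\ell_j^2\big(\tfrac16\kappa_j^2t_{j-1}^2-\tfrac13R_j^2t_j^2\big).
$$
With fast scales and $1\le j<m$, the coefficient of $t_j^2$ is $\ell_j^2R_j^2(2\kappa_{j+1}^2-1)/3$, which is positive by (6). The form is nonnegative on the hyperplane $t_m=0$, so it has at most one negative eigenvalue. ∎

## Appendix E: Proof of Theorem 1

*Lower bound.* By scaling, assume $(L,\Delta)=(2^7,2^{-9})$, so that $\epsilon=1/(2\chi)$. Put $X=2^{-15}\chi\ge1$.

If $X\ge(K+1)^{n-1}$, take $m=n-1$ and all $R_j=K+1$. Otherwise, choose $i\le n-2$ with $(K+1)^i\le X<(K+1)^{i+1}$. Take $i$ factors equal to $K+1$ and one factor $\lfloor X/(K+1)^i\rfloor$, omitting the latter if it equals one. In both cases,
$$
m\le n-1,\qquad \min\{(K+1)^{n-1},X/2\}\le P\le X.
$$
Since $\epsilon\le2^{-16}/P$, Proposition 2 gives $N_\epsilon\ge(K+1)P$ for $F^{\rm red}$. Pad the dimension to $n$ with independent terms $x_i^2/2$, started at zero. This proves the lower bound, including the value $(K+1)^n$ in the first case.

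*Upper bound by the number of cells.* At a nonstationary point, some cell containing that point also contains a point of lower value. Move to a minimizer of $F$ over this cell, which exists by compactness of $\mathcal L_0$. No cell can be selected twice. A stationary point is therefore reached within $(K+1)^n$ steps.

*Upper bound in terms of $\chi$.* Any set of coordinates can be moved to prescribed targets in at most $K+1$ steps within cells. In each step, every unfinished coordinate advances to its next kink or its target.

We first join arbitrary points $x,y$ by at most $2(K+1)$ such steps, through points $z$ satisfying
$$
F(z)\le\max\{F(x),F(y)\}+L\|y-x\|^2. \tag{13}
$$
Define the convex functions $\psi_i(t)=\partial_iq(x)(t-x_i)+h_i(t)-h_i(x_i)$. First move the coordinates with $\psi_i(y_i)\le0$, and then move the others. By convexity, every intermediate point satisfies $\sum_i\psi_i(z_i)\le[\sum_i\psi_i(y_i)]_+$. Smoothness gives
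$$
F(z)\le F(x)+\sum_i\psi_i(z_i)+\tfrac L2\|y-x\|^2,
$$
$$
\sum_i\psi_i(y_i)\le F(y)-F(x)+\tfrac L2\|y-x\|^2.
$$
Together these imply (13).

Now let $u_0=x_0$ and $u_{i+1}=\operatorname{prox}_{h/L}(u_i-\nabla q(u_i)/L)$. Each proximal step minimizes a separable convex majorizer of $F$. Moving coordinates toward its minimizer cannot increase that majorizer. Hence one proximal step can be replaced by at most $K+1$ confined steps.

Put $D_i=F(x_0)-F(u_i)$ and $d_i=\|u_i-u_{i-1}\|$. Strong convexity of the majorizer and its optimality condition give
$$
D_i-D_{i-1}\ge\tfrac L2d_i^2,\qquad r(u_i)\le2Ld_i.
$$
Let $I$ be the first index with $r(u_I)\le\epsilon$, and assume $I>0$. For $1\le i<I$,
$$
D_i-D_{i-1}\ge\frac\epsilon4d_i>\frac{\epsilon^2}{8L}. \tag{14}
$$
In particular, $I$ is finite.

Set $\alpha=\epsilon^2/(144L)$. Divide $\{0,\dots,I-1\}$ into the bands $k^2\alpha\le D_i<(k+1)^2\alpha$ for $k=0,1,\dots$. Each band is an interval of indices, and band zero is $\{0\}$. Since $D_i\le\Delta$, at most $12\chi+1$ bands are nonempty.

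If $i<j$ belong to band $k\ge1$, then (14) gives $\|u_j-u_i\|\le12k\alpha/\epsilon$. Therefore
$$
L\|u_j-u_i\|^2\le k^2\alpha\le D_i.
$$
By (13), the first and last points of this band can be joined within $\mathcal L_0$ in at most $2(K+1)$ steps. Another $K+1$ steps reach the next band or $u_I$. The total is at most $3(K+1)(12\chi+1)\le37(K+1)\chi$. ∎

## Appendix F: Proof of Theorem 2

For statement 1, repeat the lower-bound argument of Appendix E with $F^{\rm quad}$ and $m\le\lceil n/3\rceil-1$. Its dimension $3m+1$ is at most $n$.

For statement 2, take $m=\lceil n/3\rceil-1$, all $R_j=K+1$, and fast scales. By Proposition 2, reaching $x^\star$ requires at least $(K+1)^{m+1}$ steps. Reaching $\mathcal M^\star$ saves at most one step.

Padding with independent terms $x_i^2/2$ preserves all the asserted properties. ∎

## Appendix G: Proof of Theorem 3

We build a smooth chain $G$ and represent it exactly, on a bounded region, by penalized least squares. By scaling, assume $\mu=1$, and extend $\phi$ evenly to $\mathbb R$. Constants $C$ and those in $O(\cdot)$ depend only on $\phi$.

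*Step 1: Scalar facts.* The function $\phi$ is bounded, and $\phi(x)+\rho x^2/2$ is convex. On $[-1,1]$ we have $\phi(x)=|x|-\rho_0x^2/2$, where $\rho_0=\rho$ for MCP and $\rho_0=0$ for SCAD.

Put $\zeta^\circ=\frac12$ for MCP and $\zeta^\circ=\frac32$ for SCAD. The function
$$
\omega(x)=\phi(x)-\phi(\zeta^\circ)-\phi'(\zeta^\circ)(x-\zeta^\circ)+\tfrac\rho2(x-\zeta^\circ)^2
$$
is convex and nonnegative. It vanishes for $|x-\zeta^\circ|\le\frac12$, and it is at least $\rho(x-\zeta^\circ)^2/4$ for $|x-\zeta^\circ|\ge C$.

Let $e=(\frac12(\cdot)^2+\phi)^*$. This function is $C^1$ and piecewise quadratic. Its derivative is odd and $(1-\rho)^{-1}$-Lipschitz, with $e'(v)\ge v-1$ for $v\ge1$. Moreover,
$$
e(v)=\frac{[|v|-1]_+^2}{2(1-\rho_0)}\qquad(|v|\le2-\rho_0). \tag{15}
$$
Strong convexity gives
$$
J(x,v):=\tfrac12x^2+\phi(x)-vx+e(v)\ge\tfrac{1-\rho}2\big(x-e'(v)\big)^2. \tag{16}
$$
Both $J$ and $\partial_vJ$ vanish at $x=e'(v)$.

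*Step 2: The smooth chain.* Fix $p^\circ\in[12,13]$ different from the penalty parameter $\gamma$ or $a$. Then $p^\circ$ is not a breakpoint of $e$, and $e'(p^\circ)$ is not a breakpoint of $\phi$.

Let $\Lambda$ be even, equal to $-p^\circ$ on $[0,\frac32]$, equal to $p^\circ$ on $[2,\infty)$, and affine in between. Let $\Psi$ be given by (3) for the $1$-Lipschitz map $T(s)=\Lambda(s/52)$. With $\Delta=(1-\rho)/10$, define
$$
G(p)=\Delta\Big(\frac{p_m-p^\circ}{p^\circ+2}\Big)^2+\sum_{j=1}^m\Psi(52p_j,p_{j-1}),\qquad p=(p_0,\dots,p_m).
$$
By (4), $G(p)\le\Delta$ implies
$$
|p_{j-1}-\Lambda(p_j)|\le1\quad(1\le j\le m),\qquad \|p\|_\infty\le28. \tag{17}
$$
By Lemma 1, $\partial_u\Psi=0$ implies $\Psi=\partial_s\Psi=0$. Applying this successively for $j=1,\dots,m$ shows that the only stationary point of $G$ is $p^\star=(p^\circ,\dots,p^\circ)$.

Every univariate $C^1$ piecewise quadratic function is a quadratic plus multiples of $[v-v_0]_+^2$, one for each breakpoint $v_0$. Positive multiples can be rewritten using $[t]_+^2=t^2-[-t]_+^2$. Thus (3) gives
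$$
G(p)+\sum_{j=0}^me(p_j)=Q_1(p)-\sum_{l=1}^M[\lambda_l(p)]_+^2, \tag{18}
$$
where $Q_1$ is quadratic, $\|\nabla^2Q_1\|\le C$, and $M\le C(m+1)$. Each $\lambda_l$ is affine, has coefficients bounded by $C$, and involves at most two variables. Each variable occurs in at most $C$ of these forms.

No $\lambda_l$ vanishes at $p^\star$. For the forms arising from $e$, this follows from the choice of $p^\circ$. For the others, $T$ is constant near $52p^\circ$, so $\Gamma$ is locally a line of slope one. Hence $f_1$ and $f_2$ are quadratic near the corresponding arguments in (3).

*Step 3: The regression problem.* Fix a large integer $B$, independent of $m$. For each $j$, introduce variables $w_j,\zeta_{j,1},\dots,\zeta_{j,B}$. For each $l$, introduce $\xi_{l,1},\dots,\xi_{l,B}$. These are the coordinates of $x$. Define the affine quantities
$$
\bar\zeta_j=\frac1B\sum_i\zeta_{j,i},\qquad p_j=60(\bar\zeta_j-\zeta^\circ),\qquad v_l=1+\sqrt{\frac{2(1-\rho_0)}B}\,\lambda_l(p).
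$$
Put $\Theta_l=[\lambda_l(p)]_+^2-Be(v_l)$ and
$$
\begin{aligned}
F(x)={}&G(p)+\sum_jJ(w_j,p_j)+\sum_{l,i}J(\xi_{l,i},v_l)+\sum_l\Theta_l\\
&+\sum_{j,i}\Big(\omega(\zeta_{j,i})+\frac{\alpha_j}2(\zeta_{j,i}-\bar\zeta_j)^2\Big).
\end{aligned} \tag{19}
$$
By (18), $F(x)=Q_2(x)+\sum_i\phi(x_i)$, where, up to affine terms,
$$
\begin{aligned}
Q_2={}&Q_1(p)+\sum_j\big(\tfrac12w_j^2-w_jp_j\big)+\sum_{l,i}\big(\tfrac12\xi_{l,i}^2-\xi_{l,i}v_l\big)\\
&+\tfrac12\sum_{j,i}\big(\rho\zeta_{j,i}^2+\alpha_j(\zeta_{j,i}-\bar\zeta_j)^2\big).
\end{aligned}
$$
The diagonal Hessian entries for $w$ and $\xi$ equal one. Those for $\zeta_{j,i}$ equal $\rho+\alpha_j(1-1/B)+O(B^{-2})$, independently of $i$. Choose $\alpha_j=1-\rho+O(1/B)>0$ to make them equal one as well.

The linear part of $\zeta\mapsto p$ has norm $60/\sqrt B$. Therefore the terms $Q_1(p)$, $w_jp_j$, and $\xi_{l,i}v_l$ together contribute a Hessian of norm $O(B^{-1/2})$, uniformly in $m$. The Hessian of the remaining terms has eigenvalues $1$, $\rho$, and $\rho+\alpha_j$.

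For large $B$, the spectrum of $\nabla^2Q_2$ thus lies in $[\rho-\theta,1+\theta]$. Take $A=(\nabla^2Q_2)^{1/2}$ and complete the square. Then (19) has the form (9) up to an additive constant, and statement 1 holds.

*Step 4: The sublevel set.* By (15), $\Theta_l=0$ whenever $|\lambda_l|\le\sqrt{B(1-\rho_0)/2}$. For large $B$, this inequality holds strictly throughout $\|p\|_\infty\le29$. Everywhere, $e(1)=e'(1)=0$ gives $\Theta_l\ge-\lambda_l^2/(1-\rho)$.

Suppose $\Theta_l\ne0$, and let $p_j$ have the largest absolute value among the variables of $\lambda_l$. For large $B$, we have $|p_j|\ge\sqrt B/C$ and $\Theta_l\ge-Cp_j^2$. Jensen's inequality then gives
$$
\sum_i\omega(\zeta_{j,i})\ge B\omega(\bar\zeta_j)\ge\frac{B\rho}{14400}\,p_j^2.
$$
Each $j$ is selected by at most $C$ indices $l$. For large $B$, the $\omega$ terms therefore dominate all negative $\Theta_l$. Hence
$$
F(x)\ge G(p)+\sum_jJ(w_j,p_j)\ge0\qquad\text{for all }x. \tag{20}
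$$

For $\|p\|_\infty\le28$, define $x(p)$ by
$$
\zeta_{j,i}=\zeta^\circ+p_j/60,\qquad w_j=e'(p_j),\qquad \xi_{l,i}=e'(v_l).
$$
Then $F(x(p))=G(p)$. Take $x_0=x(p^\circ,\dots,p^\circ,-2)$ and $x^\star=x(p^\star)$. We have $F(x_0)=\Delta$ and $F(x^\star)=0$. By (20), the bounds (17) hold throughout $\mathcal L_0$.

*Step 5: Stationary points.* Let $x\in\mathcal L_0$ be stationary. All $\Theta_l$ vanish near $x$. Stationarity in $w$ and $\xi$ forces each $J$ to be minimized in its first argument, so its derivative in the second argument is zero. The remaining conditions are
$$
0\in\frac{60}B\,\partial_jG(p)+\partial\omega(\zeta_{j,i})+\alpha_j(\zeta_{j,i}-\bar\zeta_j).
$$
Since $\partial\omega+\alpha_j\,\mathrm{Id}$ is strictly monotone, all $\zeta_{j,i}$ with the same $j$ are equal. By (17), their common value satisfies $|\bar\zeta_j-\zeta^\circ|<\frac12$, where $\omega'=0$. Hence $\nabla G(p)=0$ and $x=x^\star$.

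The zero coordinates of $x^\star$ are the $\xi_{l,i}$ with $\lambda_l(p^\star)<0$. They satisfy $|v_l|<1$, which is strict complementarity. The other $\xi_{l,i}$ lie in $(0,1)$. No nonzero coordinate is at a breakpoint of $\phi$, and $\phi(x)-|x|$ is quadratic near zero. Thus $q$ is quadratic near $x^\star$. Since $x^\star$ is the unique minimizer, its reduced Hessian is positive definite. This proves statement 2.

*Step 6: Counting steps.* On $\mathcal L_0$, (16) and (20) give $|w_j-e'(p_j)|\le1/\sqrt5<\frac12$. Consequently, $w_j$ is nonzero and has the sign of $p_j$ whenever $|p_j|\ge\frac32$.

In a confined sequence, now call an interval a $j$-sweep if $p_j\le-2$ at one end and $p_j\ge2$ at the other. The coordinate $w_j$ changes sign during the sweep, so it equals zero at an interior index. A $0$-sweep therefore has at least two steps.

For $j\ge1$, that interior index has $|p_j|<\frac32$, and (17) gives $p_{j-1}\le-11$. At both ends, (17) gives $p_{j-1}\ge11$. Every $j$-sweep thus splits into two $(j-1)$-sweeps. An $m$-sweep has at least $2^{m+1}$ steps.

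If $F(x)\le\Delta/2$, then $p_m\ge p^\circ-(p^\circ+2)/\sqrt2>2$. Halving the gap therefore requires at least $2^{m+1}$ steps. Reaching $\mathcal M^\star$ requires at least $2^{m+1}-1$.

The dimension is at most $CB(m+1)$. For large $n$, take $m+1=\lfloor n/(CB)\rfloor$ and pad with independent terms $x_i^2/2+\phi(x_i)$, started at zero. Padding preserves statements 1–2, and statement 3 follows for some $c>0$. ∎
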